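\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\newcommand{\C}{\mathcal C}
\newcommand{\Om}{\overline\Omega}
\newcommand{\K}{\overline K}

\begin{document}

\title{Variational Equilibria of Renewable Energy Community Scheduling Games with Unequal Distribution Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sadoine, De Gr\`eve and Brihaye model day-ahead scheduling in a community with a local energy pool as a generalized Nash game. When the bill is shared through distribution keys, they prove that variational equilibria are socially optimal if all keys are equal. We study positive keys whose largest and smallest values have ratio $\kappa$. For every $\kappa$, we bound the excess cost of a variational equilibrium by an explicit multiple of $\kappa-1$, with an optimal constant. Suppose next that peak charges are absent or fixed, and that $m$ of the $T$ time steps have local generation. The equilibrium aggregate load is then unique in all such communities if and only if $\kappa^{-\lfloor m/2\rfloor}+\kappa^{-\lceil m/2\rceil}>1$. In the same setting, a two-level distributed algorithm approaches the equilibrium set at a linear outer rate when $\kappa\le1+1/T$, whereas approximating an equilibrium load is PPAD-hard for $\kappa\le1+T^{-1+\varepsilon}$, for any fixed $\varepsilon>0$. When peaks are priced decisions, uniqueness and convergence hold for $\kappa\le1+(2T)^{-3T-3}$. For uniqueness, this exponent is optimal up to a constant factor.
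\end{abstract}

\section{Introduction}
In a Renewable Energy Community (REC), neighbouring households sell their surplus generation to one another through a local pool. The community must schedule its appliances and batteries for the next day, and then split the bill. A simple rule charges each member $i$ a fixed fraction $K_i$ of the total cost, called her distribution key. Everybody then wants the total to be small, and in the absence of a pool the Nash equilibria are socially optimal \cite{MW,SDB}.

A pool adds a balance constraint shared by all members. Sadoine, De Gr\`eve and Brihaye \cite{SDB} study the resulting Generalized Nash Equilibrium Problem (GNEP), their design D2, through its Variational Equilibria (VEs). Their Theorem 6(1) shows that the VEs are the social optima \emph{if all keys are equal}. Their convergence result for this design, Theorem 8, covers hourly billing only. The two keys they propose, [Net] and [VCG], are unequal in general. In that case the game mapping is not monotone, and the efficiency and computation of VEs are assessed by simulation.\footnote{Theorem numbers refer to the arXiv version of \cite{SDB}. For the journal version we rely on the account given in \cite{SBD}.}

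Other results known to us do not cover this case. The efficiency theorem used in the sequel \cite{SBD} concerns linear grid tariffs with hourly billing, and the price of anarchy bounds of Jacquot \textit{et al.} \cite{JBGO} also concern hourly billing. Rosen's uniqueness theorem \cite{Ros} and the distributed methods of \cite{SFPP,BG} rely on monotonicity-type assumptions. Harks and Timmermans \cite{HT} and Harks \cite{Har} prove uniqueness in splittable congestion games, which have no shared constraint. PPAD-hardness is known for general variational inequalities \cite{KS}, but here all players minimize multiples of one convex function.

This paper extends the analysis of \cite{SDB} to unequal keys, in terms of the ratio $\kappa=\max_iK_i/\min_iK_i$. It makes three contributions.
\begin{enumerate}
\item We bound the inefficiency of every VE, for all positive keys, with an optimal constant (Theorem \ref{eff}). At $\kappa=1$ this gives the efficiency statement of \cite[Th.~6(1)]{SDB}.
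\item When peak charges are absent or fixed, we find the exact key ratio at which the equilibrium load can cease to be unique. When peaks are priced decisions, this ratio exceeds $1$ by a quantity whose logarithm is of order $-T\log T$, where $T$ is the number of time steps (Theorem \ref{uniq}).
\item We give a distributed algorithm that converges to the VE set in an explicit range of unequal keys, independent of the number of members (Theorem \ref{conv}). With absent or fixed peak charges the range contains $\kappa\le1+1/T$, and the problem becomes PPAD-hard once $1/T$ is replaced by $T^{-1+\varepsilon}$ (Theorem \ref{hard}).
\end{enumerate}
Several tools are borrowed. Comparing two equilibria along an exchange path is a known technique \cite{HT}. Our algorithm is an instance of Cohen's auxiliary problem principle \cite{Coh}, with Condat's method \cite{Con} as inner loop; the new part is its analysis without monotonicity. The estimate for variable peaks uses elementary vectors \cite{Roc} in the manner of $N$-fold programming \cite{DHOW}. The hardness proof starts from \textsc{Pure-Circuit} \cite{DFHM}.

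Sections \ref{frame} and \ref{prob} recall the model. Section \ref{ana} states and analyzes the results, Section \ref{disc} gives a tight example and discusses their scope, and Section \ref{concl} concludes. The longer proofs are in the appendices.

\section{Community Framework}\label{frame}
We use design D2 of \cite{SDB}, with members $i\in\mathcal N=\{1,\dots,N\}$ and steps $t\in\{1,\dots,T\}$ of unit duration.

\subsection{Prosumer Profile}
Member $i$ has base load $d_i\ge0$ and generation $g_i\ge0$. Her strategy $\Theta_i$ consists of appliance schedules $x_{i,a}$, a battery schedule $s_i$, imports $l_i^+$, exports $l_i^-$, their retail and pool parts, and a peak $\overline p_i$. It ranges over the polytope $\Om_i$, assumed nonempty, defined for all $t$ and $a$ by
\begin{gather*}
l_i^t:=l_i^{t+}-l_i^{t-}=\textstyle\sum_a x_{i,a}^t+d_i^t+s_i^t-g_i^t,\\
\textstyle\sum_t x_{i,a}^t=E_{i,a},\qquad 0\le x_{i,a}^t\le M_{i,a}\delta_{i,a}^t,\\
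-M_i^{dis}\le s_i^t\le M_i^{ch},\qquad 0\le e_i^0+\textstyle\sum_{h\le t}s_i^h\le E_i^{st},\qquad \sum_t s_i^t=0,\\
l_i^{t+}\le\overline p_i\le l_i^{max},\qquad l_i^{t-}\le g_i^t,\\
l_i^{t+}=i_i^{ret,t}+i_i^{com,t},\qquad l_i^{t-}=e_i^{ret,t}+e_i^{com,t},
\end{gather*}
where the four exchange variables are nonnegative. The steps with $\delta_{i,a}^t=1$ form the \emph{window} of appliance $a$, and $\delta_{i,a}^t=0$ elsewhere. As in the convex formulation of \cite{SDB}, we do not impose $l_i^{t+}l_i^{t-}=0$.

Let $z_i=i_i^{com}-e_i^{com}$ be the net pool purchase. The joint strategy set is
\[
\C=\{\Theta\in\textstyle\prod_i\Om_i:\ \sum_iz_i=0\}.
\]
The \emph{load} of a profile $\Theta$ is $L=\sum_il_i$; that of $\Theta'$ is $L'$, and so on. The total $\sum_tl_i^t$ is constant on $\Om_i$. Put $G^t=\sum_ig_i^t$. A step is \emph{sunny} if $G^t>0$ and \emph{dark} otherwise, and $m$ is the number of sunny steps. No export and no pool exchange is feasible in a dark step.

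\subsection{Cost Structure}
With $\alpha>0$ and $\beta\ge0$, the total cost is $f(\Theta)=\sum_ic_i(\Theta_i)+\alpha\|L\|_2^2$, where
\[
c_i(\Theta_i)=\sum_t\big(\lambda_{imp}^ti_i^{ret,t}+\lambda_{iloc}^ti_i^{com,t}-\lambda_{exp}^te_i^{ret,t}-\lambda_{eloc}^te_i^{com,t}\big)+\beta\overline p_i .
\]
The tariff advantage of the pool is
\[
\gamma^t=\max\{0,\ \lambda_{imp}^t-\lambda_{iloc}^t,\ \lambda_{eloc}^t-\lambda_{exp}^t\}.
\]
We say that \emph{peaks are fixed} if $\beta=0$, or if each $\overline p_i$ is constant on $\Om_i$. This is assumed only where stated.

\section{Day-Ahead Energy Resources Scheduling Problem}\label{prob}
Member $i$ minimizes her bill $K_if(\Theta)$ subject to $\Theta\in\C$. Under [Net], $K_i$ is proportional to $\min_{\Om_i}\sum_t|l_i^t|$. Under [VCG], it is proportional to $|C^*_{\mathcal N}-C^*_{\mathcal N\setminus\{i\}}|$, where $C_S^*$ is the minimum total cost of the community $S$. As in \cite{SDB}, keys are positive. We write $\kappa=K_{\max}/K_{\min}$.

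Let $F=(K_i\nabla_{\Theta_i}f)_i$. A VE is a profile $\Theta\in\C$ such that $F(\Theta)^\top(\Theta'-\Theta)\ge0$ for all $\Theta'\in\C$. One exists, since $\C$ is a nonempty polytope and $F$ is continuous. Multiplying all keys by a constant does not change the VEs, so we do not normalize them. We have
\[
(F(\Theta)-F(\Theta'))^\top(\Theta-\Theta')=2\alpha(L-L')^\top\textstyle\sum_iK_i(l_i-l_i'),
\]
and this quadratic form is indefinite as soon as two keys differ.

\section{Analysis and Resolution}\label{ana}
The guarantees below hold for arbitrary positive keys with the stated ratio. In all examples and hardness results, the keys are those produced by [Net] and by [VCG].

\subsection{Variational Equilibrium Analysis}

\begin{thm}\label{eff}
For every VE $\Theta$ and every $\Theta'\in\C$,
\begin{equation}\label{effb}
f(\Theta)+\alpha\|L-L'\|_2^2\le f(\Theta')+(\kappa-1)\sum_t\gamma^tG^t .
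\end{equation}
For no $\kappa>1$ can the factor $\kappa-1$ be lowered, even if the quadratic term on the left is dropped.
\end{thm}

For $m\ge2$, let $\kappa_m>1$ be the solution of
\[
\kappa_m^{-\lfloor m/2\rfloor}+\kappa_m^{-\lceil m/2\rceil}=1,
\]
and let $\kappa_0=\kappa_1=\infty$. Thus $\kappa_m=4^{1/m}$ for even $m\ge2$, and $\kappa_3=(1+\sqrt5)/2$.

\begin{thm}\label{uniq}
\begin{enumerate}
\item If peaks are fixed and $\kappa<\kappa_m$, all VEs have the same load. Conversely, for every $m\ge2$ and $\kappa\ge\kappa_m$, some community with fixed peaks has VEs with different loads.
\item Whether or not peaks are fixed, all VEs have the same load if $\kappa\le1+(2T)^{-3T-3}$. For every $\beta>0$ and integer $r\ge2$, some community with $m=1$, $T=3r+6$ and $\kappa=1+r^{-r}$ has VEs with different loads.
\end{enumerate}
\end{thm}

Taking $\Theta'$ socially optimal in Theorem \ref{eff} bounds both the excess cost and the distance to the optimal load. Theorem \ref{uniq} shows that priced peaks can make the game far more sensitive to the keys. Its uniqueness claims are proved in Section \ref{comp} and Appendix \ref{appA}, and its examples are built in Appendix \ref{appB}.

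We prove \eqref{effb} through a description of VEs by prices.

\begin{lemma}\label{price}
A profile $\Theta\in\C$ with load $L$ is a VE if and only if there is $\mu\in\mathbb R^T$ such that each $\Theta_i$ minimizes over $\Om_i$ the linear function
\begin{equation}\label{lin}
c_i+2\alpha L^\top l_i+\mu^\top z_i/K_i\qquad(L\text{ frozen}).
\end{equation}
One can then choose $\mu$ with $|\mu^t|\le K_{\max}\gamma^t$ for all $t$.
\end{lemma}

\begin{proof}
By definition, $\Theta$ is a VE exactly when it minimizes $\sum_iK_i(c_i+2\alpha L^\top l_i)$ over $\C$ with $L$ frozen. The equivalence is linear programming duality for the constraint $\sum_iz_i=0$.

In \eqref{lin}, both pool tariffs of member $i$ are raised by $\mu^t/K_i$. Suppose $\mu^t>K_{\max}\gamma^t$. A pool purchase at step $t$ is then strictly dearer than a retail purchase for everybody. So nobody buys in the pool at $t$, and by balance nobody sells there. Lower $\mu^t$ to $K_{\max}\gamma^t$. The value of $\Theta_i$ is unchanged. In any other strategy, moving the pool purchase of step $t$ to retail does not increase the new objective, and after this move the new objective is at least the old one. Hence $\Theta_i$ remains optimal. If $\mu^t<-K_{\max}\gamma^t$, exchange the roles of purchases and sales.
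\end{proof}

\begin{proof}[Proof of \eqref{effb}]
Put $w_i=1/K_i$. Compare $\Theta_i$ with $\Theta_i'$ in \eqref{lin} and sum over $i$. Since $2L^\top(L-L')=\|L\|_2^2-\|L'\|_2^2+\|L-L'\|_2^2$, we obtain
\[
f(\Theta)-f(\Theta')+\alpha\|L-L'\|_2^2\le\sum_t\mu^t\sum_iw_i(z_i'^{\,t}-z_i^t).
\]
At any point of $\C$ we have $\sum_ii_i^{com,t}=\sum_ie_i^{com,t}$ and $0\le e_i^{com,t}\le g_i^t$. Therefore
\[
-\sum_i(w_i-w_{\min})g_i^t\le\sum_iw_iz_i^t\le\sum_i(w_{\max}-w_i)g_i^t .
\]
This interval has length $(w_{\max}-w_{\min})G^t$. Finally, $|\mu^t|\le K_{\max}\gamma^t$ and $K_{\max}(w_{\max}-w_{\min})=\kappa-1$.
\end{proof}

Optimality of the constant is shown in Section \ref{tight}.

\subsection{Variational Equilibria Computation}\label{comp}
We split each key into the common part $\K=(K_{\max}+K_{\min})/2$ and a remainder. The remainder is charged at a reference load $\hat L\in\mathbb R^T$, which gives the convex function
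\[
Q_{\hat L}(\Theta)=\sum_iK_ic_i(\Theta_i)+\alpha\K\|L\|_2^2+2\alpha\sum_i(K_i-\K)\hat L^\top l_i .
\]
Its gradient at $\Theta$ equals $F(\Theta)$ when $\hat L=L$. So a profile with load $L$ is a VE exactly when it minimizes $Q_L$ over $\C$.

The members and a central operator can minimize $Q_{\hat L}$ over $\C$ by repeating
\begin{equation}\label{inner}
\begin{split}
\Theta_i^{new}&=\operatorname{proj}_{\Om_i}\big(\Theta_i-\tau^{-1}\nabla_{\Theta_i}(Q_{\hat L}(\Theta)+\mu^\top z_i)\big),\\
\mu^{new}&=\mu+\sigma\textstyle\sum_i(2z_i^{new}-z_i).
\end{split}
\end{equation}
Member $i$ needs only her own data and $\K$, $\hat L$, $L$ and $\mu$. By \cite[Th.~3.1]{Con}, this primal--dual iteration converges to a minimizer when a saddle point exists, $\sigma>0$ and $\tau>\ell/2+\sigma\|A\|^2$. Here $\ell$ is the Lipschitz constant of the gradient and $A$ is the matrix of the shared constraint. A saddle point exists by polyhedrality, $\ell=4\alpha\K N$ and $\|A\|^2=2N$.

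\begin{algorithm}[H]
\caption{Key-splitting algorithm}\label{algo}
\begin{algorithmic}
\STATE Fix $\Theta^0\in\prod_i\Om_i$, $\sigma>0$, $\tau>2N(\alpha\K+\sigma)$ and tolerances $\epsilon_k>0$.
\FOR{$k=0,1,\dots$}
\STATE The operator broadcasts the load $L^k$ of $\Theta^k$.
\STATE Run \eqref{inner} with $\hat L=L^k$ until reaching a profile $\Theta^{k+1}$ within $\ell_1$-distance $\epsilon_k$ of a minimizer of $Q_{L^k}$ over $\C$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\osc(q)=\max_tq^t-\min_tq^t$, and set
\[
\theta=\chi\,\frac{\kappa-1}{\kappa+1},\qquad
\chi=\begin{cases}T+m-1&\text{if peaks are fixed,}\\(2T)^{3T+3}&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{conv}
Suppose $\theta<1$. This holds if $\kappa\le1+(2T)^{-3T-3}$, and also if peaks are fixed and $\kappa\le1+1/T$. Then all VEs have the same load $L^*$, and Algorithm \ref{algo} satisfies
\[
\osc(L^{k+1}-L^*)\le\theta\osc(L^k-L^*)+\epsilon_k .
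\]
If $\epsilon_k=O(\rho^k)$ with $\theta<\rho<1$, the distance from $\Theta^k$ to the VE set is $O(\rho^k)$.
\end{thm}

\begin{thm}\label{hard}
Consider communities with fixed peaks and rational data.
\begin{enumerate}
\item If $\kappa\le1+1/T$, the VE load can be computed within sup-distance $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.
\item Finding a vector within sup-distance $1/8$ of the load of some VE is PPAD-hard for every fixed rational $\kappa>1$. For every fixed $\varepsilon>0$, it is also PPAD-hard on the instances with $\kappa\le1+T^{-1+\varepsilon}$.
\end{enumerate}
\end{thm}

Both positive statements rest on the next estimate, proved in Appendix \ref{appA}.

\begin{lemma}\label{contr}
If $\Theta$ and $\Theta'$ minimize $Q_{\hat L}$ and $Q_{\hat L'}$ over $\C$, then $\osc(L-L')\le\theta\osc(\hat L-\hat L')$.
\end{lemma}

We also use a standard property of linear programs (cf.\ \cite{MM}), which follows by comparing the finitely many vertices of $\C$.
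\begin{itemize}
\item[\textbf{(P)}] \emph{Let $\mathcal F$ be the set of minimizers of a linear function $\varphi$ over $\C$. There is $\epsilon_*>0$ such that, for every linear $\varphi'$ of norm at most $\epsilon_*$, the minimizers of $\varphi+\varphi'$ over $\C$ are those of $\varphi'$ over $\mathcal F$. For rational data of size $n$, one can take $\epsilon_*=2^{-\mathrm{poly}(n)}$.}
\end{itemize}

\begin{proof}[Proof of Theorem \ref{conv}]
A difference of two loads has zero sum, so its sup norm is at most its oscillation. Lemma \ref{contr} applied to two VEs gives uniqueness of $L^*$. This also proves the first claim of Theorem \ref{uniq}(2).

Let $\tilde\Theta^{k+1}$ be a minimizer of $Q_{L^k}$ within distance $\epsilon_k$ of $\Theta^{k+1}$. Lemma \ref{contr} applied to $\tilde\Theta^{k+1}$ and a VE gives the recursion. If $\epsilon_k=O(\rho^k)$, both $L^k-L^*$ and $\tilde L^{k+1}-L^*$ are therefore $O(\rho^k)$.

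Let $\varphi=\sum_iK_i(c_i+2\alpha L^{*\top}l_i)$, with minimizing face $\mathcal F$. The VE set is $\mathcal F\cap\{L=L^*\}$. The profile $\tilde\Theta^{k+1}$ minimizes over $\C$ the linearization of $Q_{L^k}$ at $\tilde\Theta^{k+1}$, whose linear part tends to $\varphi$. By (P), it lies in $\mathcal F$ for large $k$. By Hoffman's theorem \cite{Hof}, the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Here the violation is $\|\tilde L^{k+1}-L^*\|_\infty=O(\rho^k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}(1)]
Here $\theta\le(2T-1)/(2T+1)$. Minimize each $Q_{\hat L}$ exactly, which takes polynomial time \cite{KTK}. Round the resulting load to a precision of order $\epsilon/T$ and use it as the next reference. Lemma \ref{contr} holds for arbitrary references, so the rounding errors add up to $O(\epsilon)$. For input size $n$, the initial error is $2^{\mathrm{poly}(n)}$, and $O(T(\mathrm{poly}(n)+\log(1/\epsilon)))$ steps suffice. Output the last load before rounding.
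\end{proof}

Theorem \ref{hard}(2) is proved in Appendix \ref{appB}.

\section{Results and discussion}\label{disc}
Our examples have no batteries. Their tariffs satisfy $0<\lambda_{exp}^t<\lambda_{eloc}^t<\lambda_{iloc}^t<\lambda_{imp}^t$, and the equilibria we exhibit satisfy $l_i^{t+}l_i^{t-}=0$. In a dark step only $\lambda^t_{imp}$ matters, so we leave the other tariffs unspecified.

\subsection{Prescribing the keys}\label{keys}
To obtain prescribed keys, give each member $i$ a \emph{private step}. This is an extra dark step, outside every window, in which she alone has a base load $D_i$. Take $D_i$ larger than any consumption she can have elsewhere, and set $l_i^{max}=D_i$. Then $\overline p_i=D_i$, so her peak is fixed. Private steps add only constants to $f$.

Her [Net] weight is $D_i$ plus a constant, so suitable large $D_i$ make these weights proportional to the prescribed keys. Let $\lambda_i$ be the import tariff of her private step. Once all other data are chosen, $C^*_{\mathcal N}-C^*_{\mathcal N\setminus\{i\}}$ equals $\lambda_iD_i$ plus a term independent of all private tariffs. Suitable large $\lambda_i$ therefore give the same keys under [VCG]. For rational data, these choices require $O(N)$ linear or convex quadratic programs.

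\subsection{A tight community}\label{tight}
Take two members and two steps, besides the private ones. Member 1 has key $1$, generation $(1,0)$, and an appliance of energy and power limit $1$ that may run in both steps. Member 2 has key $\kappa$ and base load $(2,0)$. The tariffs are
\[
(\lambda_{exp}^1,\lambda_{eloc}^1,\lambda_{iloc}^1,\lambda_{imp}^1)=(1,\,2,\,2+\kappa,\,3+\kappa),\qquad\lambda_{imp}^2=2+\kappa,
\]
so that $\sum_t\gamma^tG^t=1$.

In $\Theta$, member 1 runs her appliance at step 2 and sells her generation to member 2. Then $L=(1,1)$, so the grid term of \eqref{lin} is constant. Take $\mu^1=\mu^2=\kappa$, and $\mu^t$ larger if needed in the dark steps. Member 2 is indifferent between pool and retail at step 1. Member 1 sees the pool export price $2+\kappa$. This exceeds $\lambda_{exp}^1$, is below both of her import prices at step 1, and equals $\lambda_{imp}^2$. By Lemma \ref{price}, $\Theta$ is a VE.

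In $\Theta'$, the appliance runs at step 1 and nobody uses the pool, so $L'=(2,0)$. Then $f(\Theta)-f(\Theta')=\kappa-1-2\alpha$, and \eqref{effb} is an equality. Letting $\alpha\to0$ completes the proof of Theorem \ref{eff}. The example also shows that a VE can cost more than the best schedule without a pool.

\subsection{Scope}
With the tariffs of the case study in \cite{SDB}, $\gamma^t\le0.03$ EUR/kWh. Every VE then costs at most $0.03(\kappa-1)$ EUR more than the optimum per kWh generated. For fixed peaks, $T=24$ and $m=12$, the load is unique when $\kappa<4^{1/12}\approx1.122$, and Algorithm \ref{algo} converges when $\kappa<18/17\approx1.059$.

These ranges are narrow, and realistic keys may well lie outside them. The negative results are worst-case statements, which use tailored tariffs and windows and a small $\alpha$. They do not contradict the good behaviour observed in \cite{SDB}. They also concern VEs only: a social optimum is always a generalized Nash equilibrium \cite[Th.~6(1)]{SDB} and is easy to compute.

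\section{Conclusion}\label{concl}
Under daily billing, the worst-case excess cost of a VE grows linearly with the key ratio. With fixed peaks, uniqueness of the load is guaranteed exactly below $\kappa_m$. In that case the load is computable in polynomial time up to ratio $1+1/T$, and PPAD-hard to approximate at ratio $1+T^{-1+\varepsilon}$. Priced peaks shrink the guaranteed range of uniqueness superexponentially in $T$.

Two questions remain open. We do not know whether the load can be computed in polynomial time for all $\kappa<\kappa_m$ with fixed peaks. We also do not decide whether the proximal decomposition algorithm of \cite{SDB} itself converges for unequal keys.

\appendix
\section{Uniqueness and Contraction}\label{appA}
Let $\Theta$ and $\Theta'$ minimize $Q_{\hat L}$ and $Q_{\hat L'}$ over $\C$. As in Lemma \ref{price}, there is $\mu$ such that each $\Theta_i$ minimizes
\[
K_ic_i+2\alpha\big(\K L+(K_i-\K)\hat L\big)^\top l_i+\mu^\top z_i\qquad(L\text{ frozen})
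\]
over $\Om_i$. Likewise there is $\mu'$ for $\Theta'$. Put
\[
q=L-L',\qquad\hat q=\hat L-\hat L',\qquad\nu=\frac{\mu-\mu'}{2\alpha},\qquad\Delta=\frac{K_{\max}-K_{\min}}2 .
\]
Then $|K_i-\K|\le\Delta$ and $\Delta/\K=(\kappa-1)/(\kappa+1)$. We may assume $q\ne0$. As $\sum_tq^t=0$, we have $\min_tq^t<0<\max_tq^t$.

Call a direction $u$ \emph{admissible} for member $i$ if $\Theta_i+\epsilon u$ and $\Theta_i'-\epsilon u$ lie in $\Om_i$ for small $\epsilon>0$. Write $l(u)$ and $z(u)$ for the induced changes of $l_i$ and $z_i$. Adding the two optimality conditions cancels $c_i$ and gives
\begin{equation}\label{star}
\big(\K q+(K_i-\K)\hat q\big)^\top l(u)+\nu^\top z(u)\ge0 .
\end{equation}

\subsection{An exchange path for fixed peaks}\label{path}
If $\beta=0$, raise each $\overline p_i$ to $l_i^{max}$ in both profiles. With fixed peaks we may thus treat $\overline p_i$ as a constant.

We view a profile as a network flow. The \emph{common nodes} are a retail node $R_t$ and a pool node $P_t$ for each step. Member $i$ has one node per appliance, and an import, export, meter and battery node for each step. Her arcs are as follows.
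\begin{itemize}
\item From $R_t$ and $P_t$ to her import node, with flows $i_i^{ret,t}$ and $i_i^{com,t}$, and from there to her meter, with flow $l_i^{t+}$.
\item From her meter to her export node, with flow $l_i^{t-}$, and from there to $R_t$ and $P_t$, with flows $e_i^{ret,t}$ and $e_i^{com,t}$.
\item From her meter to her appliance and battery nodes, with flows $x_{i,a}^t$ and $s_i^t$.
\item From each battery node to the next, carrying the state of charge.
\end{itemize}
The set $\Om_i$ is described by bounds on these flows and prescribed supplies at her own nodes. Add a hub $H$, with an arc to each $R_t$ carrying $L^t$. Then $\Theta'-\Theta$ is a circulation. Delete the arcs where it vanishes, and reverse those where it is negative. The resulting digraph contains $H\to R_t$ when $q^t<0$, and $R_t\to H$ when $q^t>0$. The pool nodes of dark steps are isolated.

Every arc of this digraph lies on a directed cycle. So all $R_t$ with $q^t\ne0$ belong to the strongly connected component of $H$. Hence there is a simple directed path from a retail node minimizing $q$ to a retail node maximizing $q$. It visits at most $T+m$ common nodes. Cut it at these nodes into at most $T+m-1$ pieces.

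A piece through $H$ goes from a positive to a negative value of $q$. Any other piece, called a \emph{move}, uses the arcs of a single member $i$. Say it goes from a common node $n$ of step $t$ to a common node $n'$ of step $t'$. The unit flow $u$ along it agrees in sign with $\Theta_i'-\Theta_i$, so it is admissible. It raises $l_i^t$ by one and lowers $l_i^{t'}$ by one. It does the same to $z_i$ at those ends that are pool nodes. With $\nu_{P_t}=\nu^t$ and $\nu_{R_t}=0$, inequality \eqref{star} becomes
\begin{equation}\label{move}
\K(q^{t'}-q^t)+\nu_{n'}-\nu_n\le(K_i-\K)(\hat q^t-\hat q^{t'}).
\end{equation}

\begin{proof}[Proof of Lemma \ref{contr} for fixed peaks]
The right side of \eqref{move} is at most $\Delta\osc(\hat q)$. For a piece through $H$, the left side is negative. Summing along the path, the left sides telescope and give $\K\osc(q)\le(T+m-1)\Delta\osc(\hat q)$.
\end{proof}

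\subsection{Proof of uniqueness in Theorem \ref{uniq}(1)}
Let $\Theta$ and $\Theta'$ be VEs with $q\ne0$. Take $\hat L=L$ and $\hat L'=L'$, so that $\hat q=q$. Define the \emph{level} of member $i$ at a common node $n$ of step $t$ as $q^t+\nu_n/K_i$. By \eqref{move}, the level does not increase during a move. At $R_t$ it equals $q^t$ for every member, and it decreases across $H$. So it can only increase at a pool node, where the path passes from a member $i$ to a member $i'$. There a level $X$ becomes
\[
q^t+\varrho\,(X-q^t),\qquad\varrho=K_i/K_{i'}\in[1/\kappa,\kappa].
\]

Apply one increasing affine map to $q$ and to all levels, so that $\min_tq^t=0$ and $\max_tq^t=1$. The path then starts at level $0$ and ends at level $1$. If $X\ge q^t$, the new level is at most $U(X):=\kappa X$. If $X<q^t$, it is at most $V(X):=1-(1-X)/\kappa$. Both maps are increasing, and the path visits at most $m$ pool nodes. Hence $1\le W(0)$ for some composition $W$ of $k$ copies of $U$ and $j$ copies of $V$, with $j+k\le m$. Since
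\[
V(U(X))=X+1-1/\kappa\le X+\kappa-1=U(V(X)),
\]
the value $W(0)$ is largest when all copies of $V$ are applied first. Thus $1\le\kappa^k(1-\kappa^{-j})$, that is, $\kappa^{-j}+\kappa^{-k}\le1$. By monotonicity and convexity, the left side is at least $\kappa^{-\lfloor m/2\rfloor}+\kappa^{-\lceil m/2\rceil}$. Therefore $m\ge2$ and $\kappa\ge\kappa_m$. \qed

\subsection{Proof of Lemma \ref{contr} for variable peaks}
Consider the network of member $i$ alone, with all common nodes merged into one. Split the arc carrying $l_i^{t+}$ into two consecutive arcs, carrying $l_i^{t+}$ and $l_i^{t+}-\overline p_i$. The amount $\overline p_i$ is withdrawn at the middle node and returned at the meter. Now $\Om_i$ is described by bounds on single variables and by linear equations. Their matrix is a node--arc incidence matrix with one extra column, for $\overline p_i$, which has $T$ entries $1$ and $T$ entries $-1$.

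Every vector of a linear subspace is a sum of vectors of that subspace that have minimal support and agree with it in sign \cite{Roc}. Apply this to $\Theta_i'-\Theta_i$ in the kernel of the matrix. All summands are admissible. A summand that leaves $\overline p_i$ unchanged is a multiple of a unit cycle. Any other summand can be scaled to change $\overline p_i$ by $\pm1$. Its arcs then form a forest, and the flow on each arc is the net supply on one side of it. This is an integer of absolute value at most $T$.

So $\Theta'-\Theta$ is a positive combination of admissible directions $u_c$, each belonging to one member. The vectors $l(u_c)$ and $z(u_c)$ are integral, with entries at most $2T$ in absolute value. Since $\sum_tl^t(u_c)=0$,
\[
|\hat q^\top l(u_c)|\le\tfrac12\osc(\hat q)\,\|l(u_c)\|_1\le T^2\osc(\hat q).
\]
Consider the cone of vectors $(\xi,\zeta)\ge0$ satisfying the $2T$ equations
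\[
\sum_c\xi_cz^t(u_c)=0,\qquad\sum_c\xi_cl^t(u_c)+\sgn(q^t)\zeta^t=0 .
\]
The decomposition of $\Theta'-\Theta$ gives a point of this cone with $\zeta^t=|q^t|$. Choose $s$ with $|q^s|=\|q\|_\infty$. Some extreme ray has $\zeta^s>0$. By Cramer's rule, it is spanned by an integer vector with at most $2T+1$ nonzero entries, each equal up to sign to a minor of order at most $2T$. By Hadamard's inequality these entries are at most $(2T)^{3T}$.

Multiply \eqref{star} for $u_c$ by the entry $\xi_c$ of this vector and sum over $c$. The terms in $\nu$ cancel. As $\zeta^s\ge1$, we get
\[
\K\|q\|_\infty\le\K\sum_t|q^t|\zeta^t\le\Delta\,(2T+1)(2T)^{3T}T^2\osc(\hat q).
\]
It remains to use $\osc(q)\le2\|q\|_\infty$ and $2(2T+1)T^2\le(2T)^3$. \qed

\section{Multiplicity and Hardness}\label{appB}
A pool trade does not change the load of the step in which it occurs. When the two traders have different keys, however, that load affects whether they trade. All the constructions use this one-way influence.

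\subsection{Relay communities}
Fix $\kappa>1$ and put $\kappa'=(1+\kappa)/2$. A \emph{design} consists of sunny steps, dark steps with positive base import tariffs, and members of the three kinds below. Each member has one appliance. Its power limit equals its energy unless stated otherwise.
\begin{itemize}
\item A \emph{chain} of energy $E$ is a sequence of distinct steps $t_0,\dots,t_{h+1}$, $h\ge1$, with dark ends and a sunny interior. For $k=0,\dots,h$, its $k$-th \emph{relay} is a member with window $\{t_k,t_{k+1}\}$ and energy $E$. Relays alternate between \emph{buyers} and \emph{sellers}. A buyer has key $1$ and no generation. A seller has key $\kappa$ and generates $E$ in each sunny step of her window.
\item A \emph{group} $S$ is a set of steps, and groups are disjoint. Its \emph{balancer} has key $\kappa'$, window $S$, energy $B|S|$ and power limit $2B$. She generates $2B$ in each sunny step of $S$.
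\item A \emph{splitter} has key $1$, an energy $E$, and a window of dark steps, consisting of one \emph{input} and several \emph{outputs}. Each output $t$ is cheaper than the input by some $\pi^t>0$, and $\sum_t\pi^t=\beta$.
\end{itemize}
Each sunny step lies in exactly one chain and one group. Each relay and balancer has a \emph{value} $\omega>0$, equal to the base tariff of every dark step in her window. In each sunny step, the value of the seller must exceed that of the balancer. The design also includes an offset vector $o$, which is zero unless stated. We take $B=2(\|o\|_\infty+\sum E)$, summing over chains and splitters.

Add private steps as in Section \ref{keys}. A splitter $i$ also receives the base load $D_i$ in each output, and has $l_i^{max}=2D_i$. Her peak consumption is then $D_i$ plus her largest appliance consumption in an output. Her [Net] weight is still affine and increasing in $D_i$, so the keys can be prescribed as before. Without splitters, peaks are fixed. Private steps are omitted from now on.

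Call a profile in $\C$ \emph{regular} if it satisfies two conditions.
\begin{itemize}
\item In sunny steps, buyers only import from the pool, sellers only export to the pool, and balancers only export at retail.
\item Each splitter consumes equally in all her outputs, and $\overline p_i$ is her actual peak.
\end{itemize}
Let $y_k$ be the consumption of relay $k$ at $t_{k+1}$. In a regular profile, the pool balance at $t_k$ reads $y_{k-1}+(E-y_k)-E=0$. So all $y_k$ equal one number $y\in[0,E]$, the \emph{shift} of the chain. The chain adds $E-y$ to the load at $t_0$, adds $y$ at $t_{h+1}$, and adds nothing in between. The shift $y\in[0,E]$ of a splitter is the energy she places in her outputs.

Regular profiles are parametrized freely by the shifts and the balancers' schedules. In the \emph{central} profile, every shift is $E/2$ and each balancer consumes $B$ per step. Let $L_0$ be its load minus $o$. For any profile, write $q=L-L_0$. Define
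\[
\Gamma=\sum_{k=0}^hK_{(k)}\,(q^{t_{k+1}}-q^{t_k})
\]
for a chain, where $K_{(k)}$ is the key of relay $k$. For a splitter, let $\Gamma$ be the mean of $q$ over the outputs minus its value at the input.

\begin{lemma}\label{real}
For every design, one can choose tariffs and $\alpha>0$ so that the VEs are exactly the regular profiles in which
\begin{enumerate}
\item $q$ is constant on each group;
\item the shift of each chain and splitter minimizes $y\mapsto y\Gamma$ over $[0,E]$.
\end{enumerate}
For any shifts, there are feasible balancer schedules satisfying (1). For rational designs, the construction takes polynomial time.
\end{lemma}

\begin{proof}
Consider a sunny step whose buyer, seller and balancer have values $\omega_b$, $\omega_s$ and $\omega_0$, with $\omega_0<\omega_s$. For a large number $\Lambda$, set the base tariffs
\[
\lambda_{exp}=\omega_0,\quad\lambda_{eloc}=\omega_s+\Lambda/\kappa,\quad\lambda_{iloc}=\omega_b+\Lambda,\quad\lambda_{imp}=\lambda_{iloc}+1 .
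\]
Let $c_i^0$ be the cost $c_i$ under the base tariffs. Delete the pool variables of dark steps, which vanish on $\C$, and take $\mu^t=-\Lambda$ in sunny steps. In the function $c_i^0+\mu^\top z_i/K_i$, the pool prices are
\[
\begin{array}{l|ll}
&\text{import}&\text{export}\\\hline
\text{buyer}&\omega_b&\text{(cannot export)}\\
\text{seller}&\omega_b+\Lambda(1-1/\kappa)&\omega_s\\
\text{balancer}&\omega_b+\Lambda(1-1/\kappa')&\omega_s-\Lambda(1/\kappa'-1/\kappa).
\end{array}
\]
For $\Lambda$ large enough, the buyer strictly prefers the pool to retail. The seller strictly prefers to export to the pool, and the balancer to export at retail. For these two, every import price exceeds the best export price. Their net loads in sunny steps are nonpositive, so they import nothing there. With these choices, a relay or balancer pays $\omega\sum_tl_i^t$ plus a constant, whatever her schedule.

A splitter pays a constant plus $\sum_t\pi^t(\overline p_i-D_i-x_i^t)$, summed over her outputs. All these terms are nonnegative, and they all vanish exactly when her strategy is regular.

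On $\C$ we have $\sum_iK_ic_i^0=\sum_iK_i(c_i^0+\mu^\top z_i/K_i)$, and regular profiles exist. So the minimizers of $\sum_iK_ic_i^0$ over $\C$ are exactly the regular profiles.

Now subtract $2\alpha L_0^t$ from all four base tariffs of step $t$, so that $c_i=c_i^0-2\alpha L_0^\top l_i$. A profile is then a VE exactly when it minimizes
\[
\textstyle\sum_iK_ic_i^0+2\alpha\sum_iK_iq^\top l_i\qquad(q\text{ frozen})
\]
over $\C$. Since $q$ is bounded on $\C$, we can take $\alpha$ small enough for (P) to apply and for the tariffs to stay positive. The VEs are then the regular profiles that minimize $\sum_iK_iq^\top l_i$ among regular profiles.

This minimization separates over chains, splitters and balancers. For chains and splitters it gives (2). For the balancer of $S$, it is the first-order condition for minimizing $\sum_{t\in S}(q^t)^2$ over her schedule $x$. Here $q^t=x^t-B+a^t$, where $a^t$ depends only on the shifts and the offset, and $|a^t|\le B/2$. Let $\bar a$ be the mean of $a$ on $S$. The schedule $x^t=B+\bar a-a^t$ is feasible and makes $q$ constant on $S$. So it is the unique minimizer, which gives (1).

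For rational designs, $\Lambda$, $\alpha$ and the data of Section \ref{keys} are computable in polynomial time.
\end{proof}

When $o=0$, the central profile has $q=0$ and is a VE. Call \emph{full} the regular profile that satisfies (1) and has every shift equal to $E$. It is a VE whenever every $\Gamma$ is nonpositive.

\subsection{The example of Theorem \ref{uniq}(1)}
Let $j=\lfloor m/2\rfloor\ge1$. Take sunny steps $t_1,\dots,t_m$ and dark steps $n_0,\dots,n_m$. The base tariff is $1$ at $n_0$ and $n_m$, and $2$ at the other dark steps. The groups are
\[
S^+=\{n_m,t_1,\dots,t_j\},\qquad S^-=\{n_0,t_{j+1},\dots,t_m\}.
\]
Chain $k$ is $(n_{k-1},t_k,n_k)$. Its first relay is a buyer if $k\le j$, and a seller if $k>j$. All sellers thus have value $2$, and both balancers have value $1$.

Define heights $h_k=1-\kappa_m^{-k}$ for $k\le j$ and $h_k=\kappa_m^{k-m}$ for $k\ge j$. The two formulas agree at $k=j$, and $0=h_0<\dots<h_m=1$. Give height $h_k$ to $n_k$, height $1$ to all of $S^+$, and height $0$ to all of $S^-$. Let $q_*$ be the height vector minus its mean.

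For $1\le k\le m$, let $\phi_k$ be the sum of $q_*$ over $S^+\cup\{n_k,\dots,n_m\}$. This proper subset contains the highest steps, so $\phi_k>0$. Give chain $k$ the energy $2\phi_k$.

Compared with the central profile, the full profile moves $\phi_k$ from $n_{k-1}$ to $n_k$. Hence it has $q=q_*\ne0$. For chain $k$,
\[
\Gamma=\begin{cases}(1-h_{k-1})-\kappa(1-h_k)=\kappa_m^{-k}(\kappa_m-\kappa)&\text{if }k\le j,\\
h_k-\kappa h_{k-1}=\kappa_m^{k-1-m}(\kappa_m-\kappa)&\text{if }k>j.\end{cases}
\]
For $\kappa\ge\kappa_m$, the central and full profiles are therefore VEs with different loads. \qed

\subsection{The example of Theorem \ref{uniq}(2)}
Take one sunny step $t$ and dark steps $n_1,\dots,n_{r+1}$ and $n_1',\dots,n_r'$. The groups are $S^+=\{n_{r+1},t\}$ and $S^-=\{n_1',\dots,n_r'\}$. There is one chain $(n_1',t,n_1)$, whose first relay is a buyer. For $k=1,\dots,r$, splitter $k$ has input $n_k$ and outputs $n_{k+1},n_1',\dots,n_r'$. There are $r+4$ members, so $T=3r+6$ with the private steps.

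Put $h_k=(r+1)^{k-1-r}$, so that $h_{k+1}=(r+1)h_k$ and $h_{r+1}=1$. The base tariff is $1$ on $S^-$ and $1+v_k$ at $n_k$, where $v_k=(\beta/r)(1-h_k/2)$. The $v_k$ are positive and decreasing, and $(v_k-v_{k+1})+rv_k=\beta$, as the splitters require. The seller's value $1+v_1$ exceeds the value $1+v_{r+1}$ of the balancer of $S^+$.

Give height $h_k$ to $n_k$, height $1$ to $t$, and height $0$ to $S^-$. The mean height satisfies $\bar h\le(2+1/r)/(2r+2)\le1/2$. Define
\[
\phi_r=2(1-\bar h),\qquad\phi_{k-1}=(r+1)\phi_k+h_k-\bar h\quad(k=r,\dots,1).
\]
By induction, all $\phi_k\ge1$. Give the chain the energy $2\phi_0$, and splitter $k$ the energy $2(r+1)\phi_k$.

In the full profile, $q^{n_k}=\phi_{k-1}-(r+1)\phi_k=h_k-\bar h$ for $k\le r$. The sum of $q$ over $S^+$ is $\phi_r$, and its total sum is zero. So $q$ is the height vector minus $\bar h$, which is nonzero. Splitter $k$ has $\Gamma=h_{k+1}/(r+1)-h_k=0$. The chain has
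\[
\Gamma=1-\kappa\big(1-(r+1)^{-r}\big).
\]
This is nonpositive for $\kappa=1+r^{-r}$, since $(r+1)^r\ge r^r+1$. The central and full profiles are again VEs with different loads. \qed

\subsection{Proof of Theorem \ref{hard}(2)}
A \textsc{Pure-Circuit} instance has nodes $1,\dots,n$, each the output of exactly one gate. A gate involves three distinct nodes. One must assign $0$, $1$ or $\bot$ to each node, subject to the following rules.
\begin{itemize}
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
This problem is PPAD-complete \cite[Th.~2.1]{DFHM}.

Let $R$ be an integer with $R(\kappa-1)\ge4$, and put $\eta_0=1$. For each node $v$, define an integer linear form $\sum_{w=0}^nA_{vw}\eta_w$ as follows.
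\begin{itemize}
\item For the output of a NOR gate with inputs $a,b$, take $-R(\eta_a+\eta_b+\eta_0)$.
\item For the two outputs of a PURIFY gate with input $a$, take $R(2\eta_a+\eta_0)$ and $R(2\eta_a-\eta_0)$.
\end{itemize}

\emph{The design.} For $w=0,\dots,n$, create groups $S_w^+$ and $S_w^-$, each with one dark step, $n_w^+$ or $n_w^-$, of base tariff $1$. The offset is $\pm1$ on $S_0^\pm$ and zero elsewhere.

For $v\ge1$, create a chain from $n_v^-$ to $n_v^+$ whose first and last relays are buyers. Its interior consists of consecutive pairs of new sunny steps, and these pairs are the sellers' windows. It has $|A_{vw}|$ pairs for each $w$. If $A_{vw}>0$, the first step of such a pair joins $S_w^+$ and the second joins $S_w^-$. If $A_{vw}<0$, the order is reversed. Thus $|S_w^+|=|S_w^-|$. Sellers have value $2$, and buyers and balancers have value $1$. Chain $v$ has energy $2|S_v^+|$. Apply Lemma \ref{real}.

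\emph{Its equilibria.} At a VE, write the shift of chain $v$ as $|S_v^+|(1+\eta_v)$, with $\eta_v\in[-1,1]$. Condition (1) gives $q=\pm\eta_w$ on $S_w^\pm$, for $w=0,\dots,n$. Hence chain $v$ has
\[
\Gamma=2\eta_v-2(\kappa-1)\textstyle\sum_wA_{vw}\eta_w .
\]
With $\clip$ the projection onto $[-1,1]$, condition (2) becomes
\[
\eta_v=\clip\Big((\kappa-1)\sum_wA_{vw}\eta_w\Big).
\]

\emph{Decoding.} A vector within $1/8$ of the load of this VE gives estimates $\hat\eta_v$ with $|\hat\eta_v-\eta_v|\le1/8$. Assign $1$ to $v$ if $\hat\eta_v\ge3/4$, assign $0$ if $\hat\eta_v\le-3/4$, and assign $\bot$ otherwise. A node assigned $1$ has $\eta_v\ge5/8$, and a node assigned $0$ has $\eta_v\le-5/8$. A node with $\eta_v=1$ is assigned $1$, and one with $\eta_v=-1$ is assigned $0$.

Consider a NOR gate. If both inputs are assigned $0$, then $\eta_a+\eta_b+1\le-1/4$, so the output has $\eta=1$. If some input is assigned $1$, then $\eta_a+\eta_b+1\ge5/8$, so the output has $\eta=-1$.

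Consider a PURIFY gate. If $\eta_a\ge0$, the first output has $\eta=1$. Otherwise the second has $\eta=-1$. If $|\eta_a|\ge5/8$, both numbers $2\eta_a\pm1$ have the sign of $\eta_a$ and absolute value at least $1/4$, so both outputs have $\eta=\sgn(\eta_a)$. The assignment therefore solves the instance.

\emph{Size.} There are $6Rn$ sunny steps, and $T\le21Rn$ with the private steps. For fixed $\kappa$, take $R=\lceil4/(\kappa-1)\rceil$. For the second claim we may assume $\varepsilon<1$. Take $R=(84n)^{\lceil1/\varepsilon\rceil}$ and $\kappa=1+4/R$. Then $4T^{1-\varepsilon}\le84nR^{1-\varepsilon}\le R$, so $\kappa\le1+T^{-1+\varepsilon}$. Both reductions take polynomial time. \qed

\end{document}
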